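# A HYBRID ITERATION FOR A GENERALIZED MIXED EQUILIBRIUM PROBLEM AND A RANDOM MAPPING THAT IS BREGMAN TOTALLY QUASI-ASYMPTOTICALLY NONEXPANSIVE ONLY IN MEAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hieu (2021) approximated the nearest common solution of a generalized mixed equilibrium problem and a fixed point problem for a Bregman totally quasi-asymptotically nonexpansive mapping. We allow the mapping to be random, and we require its defining inequality only in a quasi-arithmetic mean whose generator is finite at zero, such as a power mean of any positive order. The solution set may then be nonconvex. We assume that the space is reflexive (and separable if the mapping is random), that the Bregman function is Fréchet differentiable, strongly coercive and locally uniformly convex, that the mapping is closed in probability, and that a common solution exists. We construct an iteration, with nonconvex subproblems in general, whose norm distance to the compact set of nearest solutions tends to zero almost surely. This set is a single point for generic anchors, and for all anchors if the generator is convex or the mapping is nonrandom. Neither asymptotic regularity nor boundedness of the solution set is needed. We also prove that no sampling method has this convergence property when the generator is infinite at zero, and that convergence to the set cannot in general be improved to convergence to one of its points.

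**Keywords:** Bregman distance; generalized mixed equilibrium problem; hybrid iteration; quasi-arithmetic mean; random mapping; reflexive Banach spaces

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real reflexive Banach space $X$ with dual $X^*$. Given $f:\Omega\times\Omega\to\mathbb R$, $\varphi:\Omega\to\mathbb R$ and $\psi:\Omega\to X^*$, put
$$\Theta(u,v)=f(u,v)+\langle\psi(u),v-u\rangle+\varphi(v)-\varphi(u).$$
The *generalized mixed equilibrium problem* asks for a point of
$$GMEP(f,\varphi,\psi)=\{u\in\Omega:\Theta(u,v)\ge0\text{ for all }v\in\Omega\}.$$
We look for such a point in the fixed point set $F(S)$ of a mapping $S$. Let $D_g$ be a Bregman distance. Following Chang et al. (2014), $S$ is *Bregman totally quasi-asymptotically nonexpansive* if $F(S)\neq\varnothing$ and
$$D_g(u,S^kv)\le\Gamma_k(D_g(u,v)),\qquad \Gamma_k(t)=t+\alpha_k\zeta(t)+\beta_k,\tag{1.1}$$
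for all $u\in F(S)$, $v\in\Omega$ and $k\ge1$. Here $\alpha_k,\beta_k\ge0$ tend to $0$, and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$.

Zhu and Huang (2016) and Ni and Wen (2018) studied common solution problems for this class. Hieu (2021, Theorem 2.1) extended a theorem of Alizadeh and Moradlou (2016) to it, using the shrinking projection method of Takahashi et al. (2008). That theorem gives strong convergence to the Bregman projection of the initial point when $S$ is closed and uniformly asymptotically regular and the common solution set is nonempty and bounded. Uba (2026) recently treated countable systems of Bregman quasi-nonexpansive type. In these works, each evaluation of the mapping gives a half-space containing all solutions.

For random operators, Hermer et al. (2019) studied almost sure common fixed points, and Hermer et al. (2020) studied Markov chains generated by mappings that are almost nonexpansive in expectation. In Hilbert spaces, Combettes and Pesquet (2015) and Combettes and Madariaga (2025) derived almost sure weak convergence from Fejér inequalities in conditional expectation, and strong convergence under additional conditions. Madariaga (2026) gave a strongly convergent stochastic Haugazeau method for closed convex target sets. Iiduka (2026) and Cortild et al. (2026) approximated fixed points of a nonexpansive operator from stochastic estimates of it.

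In this paper, $S$ is random and the left side of (1.1) is replaced by the mean $\chi^{-1}(\mathbb E\,\chi(D_g(u,S^kv)))$, where $\chi$ is continuous and strictly increasing. Individual realizations of $S$ may move points away from every solution. The mean operator may fail to exist, or may be the identity. Even in $\mathbb R$, the set $F(S)$ may be any nonempty closed set, so it cannot be described by half-spaces.

We determine exactly which means permit the approximation of nearest solutions. Under the hypotheses of Theorem 2.1, it is possible whenever $\chi(0)>-\infty$. By Theorem 2.4, it is impossible in $\ell^2$ whenever $\chi(0)=-\infty$. We are not aware of an earlier result of either kind for this class. The main point of the proof is that weak convergence shifts all Bregman distances by a single constant, and that the shifted inequalities still force the weak limit to be a fixed point.

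We now collect the notions and lemmas that we need. Throughout, $g:X\to\mathbb R$ satisfies the following conditions.

(G1) $g$ is convex and Fréchet differentiable.

(G2) $g(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.

(G3) For every $u\in X$ and $\varepsilon>0$, $\ \inf\{g(u)+g(v)-2g(\frac{u+v}2):\|v-u\|\ge\varepsilon\}>0$.

We write $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$. For $A\subset X$, we denote by $P^g_A(x)$ the set of minimizers of $D_g(\cdot,x)$ on $A$.

**Remark 1.1.** The function in Hieu (2021, Theorem 2.1) satisfies (G1)–(G3). Only (G3) needs comment. With $m=(u+v)/2$, the expression in (G3) equals $D_g(u,m)+D_g(v,m)$. Total convexity on bounded sets bounds it away from zero on the sphere $\|v-u\|=\varepsilon$, and by convexity it is nondecreasing along rays from $u$.

**Definition 1.2.** We say that $u_m\rightharpoonup u$ *with defect* $s\in[0,\infty)$ if $u_m\to u$ weakly and $g(u_m)\to g(u)+s$.

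Part (5) of the next lemma is a form of the Bregman–Opial property (Huang et al., 2011).

**Lemma 1.3.**

(1) *$\nabla g$ is norm-continuous, and $D_g$ is continuous on $X\times X$.*

(2) *For $u\in X$ and $\varepsilon>0$, there is $c>0$ such that $\min\{D_g(u,v),D_g(v,u)\}\ge c$ whenever $\|v-u\|\ge\varepsilon$.*

(3) *If $D_g(v_m,v)\le\delta_m\|v_m-v\|$ and $\delta_m\to0$, then $v_m\to v$. Moreover, $\nabla g$ is a homeomorphism of $X$ onto $X^*$.*

(4) *If $\{D_g(u_m,x)\}$ is bounded, then a subsequence of $\{u_m\}$ converges weakly with some defect.*

(5) *If $u_m\rightharpoonup u$ with defect $s$ and $w_m\to w$, then $D_g(u_m,w_m)\to D_g(u,w)+s$. If $s=0$, then $u_m\to u$.*

*Proof.* (1) A Fréchet differentiable convex function has a norm-continuous gradient (Phelps, 1993, Chapter 2).

(2) The inequality $2g(\frac{u+v}2)\ge2g(v)+\langle\nabla g(v),u-v\rangle$ shows that $D_g(u,v)$ is at least the expression in (G3). That expression is symmetric in $u$ and $v$.

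(3) By (G2), $\{v_m\}$ is bounded. Hence $D_g(v_m,v)\to0$, and (2) applies. For $x^*\in X^*$, the function $g-x^*$ attains its minimum, so $\nabla g$ is onto. Injectivity and continuity of the inverse follow from
$$D_g(v',v)\le\langle\nabla g(v')-\nabla g(v),v'-v\rangle\le\|\nabla g(v')-\nabla g(v)\|\,\|v'-v\|.$$

(4) By (G2), $\{u_m\}$ is bounded, and then so is $\{g(u_m)\}$. Use reflexivity and the weak lower semicontinuity of $g$.

(5) Pass to the limit in the definition of $D_g(u_m,w_m)$, using $\nabla g(w_m)\to\nabla g(w)$. For the last claim, take $w_m=u$ and use (2). □

We assume throughout that $\varphi$ is convex and lower semicontinuous, that $\psi$ is continuous and monotone, and that the following hold for all $u,v,w\in\Omega$.

(C1) $f(u,u)=0$.

(C2) $f(u,v)+f(v,u)\le0$.

(C3) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$.

(C4) $f(u,\cdot)$ is convex and lower semicontinuous.

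Then $\Theta$ also satisfies (C1)–(C4). For such a bifunction and a strongly coercive differentiable convex $g$, Reich and Sabach (2010, Lemma 1) proved that every $y\in X$ admits a point $v\in\Omega$ with
$$\Theta(v,w)+\langle\nabla g(v)-\nabla g(y),w-v\rangle\ge0\quad\text{for all }w\in\Omega.\tag{1.2}$$
We write $v=\operatorname{Res}y$. The following properties are standard, and we verify them under (G1)–(G3).

**Lemma 1.4.**

(1) *$\operatorname{Res}$ is single-valued and continuous.*

(2) *$D_g(u,\operatorname{Res}y)\le D_g(u,y)$ for $u\in GMEP(f,\varphi,\psi)$ and $y\in X$.*

(3) *If $y_m\to u\in\Omega$ and $D_g(u,\operatorname{Res}y_m)\le D_g(u,y_m)$ for all $m$, then $u\in GMEP(f,\varphi,\psi)$.*

(4) *$GMEP(f,\varphi,\psi)$ is closed and convex.*

*Proof.* (1) Let $v,v'$ solve (1.2) for $y,y'$. Testing each inequality at the other solution and using (C2), we get
$$D_g(v',v)\le\langle\nabla g(v')-\nabla g(v),v'-v\rangle\le\|\nabla g(y')-\nabla g(y)\|\,\|v'-v\|.$$
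Now apply Lemma 1.3(3).

(2) For $v=\operatorname{Res}y$,
$$D_g(u,y)-D_g(u,v)-D_g(v,y)=\langle\nabla g(v)-\nabla g(y),u-v\rangle\ge-\Theta(v,u)\ge\Theta(u,v)\ge0.$$

(3) By Lemma 1.3(1) and (2), $v_m=\operatorname{Res}y_m\to u$. For $w\in\Omega$,
$$\Theta(w,v_m)\le\langle\nabla g(v_m)-\nabla g(y_m),w-v_m\rangle\to0,$$
so $\Theta(w,u)\le0$ by (C4). For $w_t=tw+(1-t)u$ with $0<t<1$, it follows that
$$0=\Theta(w_t,w_t)\le t\Theta(w_t,w)+(1-t)\Theta(w_t,u)\le t\Theta(w_t,w).$$
Hence $\Theta(u,w)\ge0$ by (C3).

(4) By (2) and (3), the solutions are exactly the points $u\in\Omega$ with $D_g(u,\operatorname{Res}y)-D_g(u,y)\le0$ for all $y$. The left side is a continuous affine function of $u$. □

**Definition 1.5.** Let $X$ be separable and let $(\Xi,\mu)$ be a probability space. A *random mapping* is a jointly measurable map $S:\Xi\times\Omega\to\Omega$. With $\xi_1,\xi_2,\dots$ independent of law $\mu$, put $S^0v=v$, $S^kv=S(\xi_k,S^{k-1}v)$, $Sv=S^1v$, and
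$$F(S)=\{u\in\Omega:Su=u\text{ almost surely}\}.$$
We call $S$ *closed in probability* if $u\in F(S)$ whenever $w_m\to u$ in $\Omega$ and $Sw_m\to u$ in probability.

We use the same terms for a nonrandom map $S:\Omega\to\Omega$. In that case neither separability nor measurability is required.

If almost every realization $S(\xi,\cdot)$ has a closed graph, then $S$ is closed in probability, as one sees by passing to an almost surely convergent subsequence.

**Definition 1.6.** A *generator* is a continuous strictly increasing function $\chi:[0,\infty)\to[-\infty,\infty)$. We call $S$ *Bregman totally quasi-asymptotically nonexpansive in $\chi$-mean* if $F(S)\ne\varnothing$ and, with $\Gamma_k$ as in (1.1),
$$\mathbb E\,\chi(D_g(u,S^kv))\le\chi(\Gamma_k(D_g(u,v)))\tag{1.3}$$
for all $u\in F(S)$, $v\in\Omega$ and $k\ge1$. The expectation is required to exist in $[-\infty,\infty)$.

Increasing functions of the distance also appear in the stochastic Fejér inequalities of Combettes and Pesquet (2015).

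**Remark 1.7.** (1) For nonrandom $S$, (1.3) is equivalent to (1.1) for every $\chi$.

(2) The power mean of order $\theta$ has generator $t^\theta$ if $\theta>0$, $\ln t$ if $\theta=0$, and $-t^\theta$ if $\theta<0$. Condition (1.3) weakens as $\theta$ decreases.

(3) If $\chi(0)>-\infty$, put
$$\bar\chi(t)=1-e^{\chi(0)-\chi(t)}.$$
This is a generator with values in $[0,1)$, and it is a concave increasing function of $\chi$. By Jensen's inequality, (1.3) implies the same inequality with $\bar\chi$ in place of $\chi$.

The next lemma takes the place of demiclosedness and asymptotic regularity.

**Lemma 1.8.** *Let $S$ be closed in probability, $u\in\Omega$ and $\{y_m\}\subset\Omega$. Then $u\in F(S)$ in each of the following cases.*

(1) *$S^my_m\to u$ and $S^{m+1}y_m\to u$ in probability.*

(2) *$\chi(0)>-\infty$, $y_m\to u$, and for some $s\ge0$,*
$$\mathbb E\,\bar\chi(D_g(u,S^ky_m)+s)\le\bar\chi(\Gamma_k(D_g(u,y_m)+s))\quad\text{for all }k,m.\tag{1.4}$$

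*Proof.* (1) Put $\rho(w)=\min\{1,\|w-u\|\}$ and $r(w)=\rho(w)+\mathbb E\rho(Sw)$. By Fubini's theorem,
$$\mathbb E\,r(S^my_m)=\mathbb E\rho(S^my_m)+\mathbb E\rho(S^{m+1}y_m)\to0.$$
So there are points $w_m\in\Omega$ with $r(w_m)\to0$. Then $w_m\to u$ and $Sw_m\to u$ in probability, and hence $u\in F(S)$.

(2) Fix $\varepsilon>0$ and take $c$ from Lemma 1.3(2). The left side of (1.4) is at least
$$\bar\chi(s)+\big(\bar\chi(s+c)-\bar\chi(s)\big)\,\mathbb P(\|S^ky_m-u\|\ge\varepsilon).$$
For $k=m$ and for $k=m+1$, the right side of (1.4) tends to $\bar\chi(s)$. Since $\bar\chi(s+c)>\bar\chi(s)$, we are in case (1). □

We also use three classical facts.

**Proposition 1.9.**

(1) (Hoeffding, 1963). *If $Y_1,\dots,Y_n$ are independent and identically distributed in $[0,1]$ and $\varepsilon>0$, then $\mathbb P(\frac1n\sum_iY_i\ge\mathbb EY_1+\varepsilon)\le e^{-2n\varepsilon^2}$.*

(2) (Dudley, 2002, Theorem 11.4.1). *On a separable metric space, the empirical measures of independent samples of a Borel law $\nu$ converge weakly to $\nu$ almost surely.*

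(3) (Dudley, 2002, Theorem 11.7.2). *If laws $\nu_n$ converge weakly to $\nu$ on such a space, there are random elements $W_n,W$ with these laws such that $W_n\to W$ almost surely.*

## 2. Main results

Put $\varepsilon_n=\sqrt{2\ln(n+1)/n}$. Fix a list $c_n=(c_{n,i})_{i\ge1}$, with repetitions allowed, of all finitely supported probability vectors with rational entries, arranged so that $c_{n,i}=0$ for $i>n$.

Let $\xi^i_{j,k}$ $(i,j,k\ge1)$ be independent samples of $\mu$. Once a test point $y_j$ has been constructed, its sample orbits are
$$w^i_{j,0}=y_j,\qquad w^i_{j,k}=S(\xi^i_{j,k},w^i_{j,k-1}).$$
For nonrandom $S$, this means $w^i_{j,k}=S^ky_j$.

A sampled constraint may exclude a solution. We therefore estimate all earlier constraints again at each step, with a vanishing tolerance, as in sample average approximation (Wang & Ahmed, 2008).

**Theorem 2.1.** *Let $X$ be a real reflexive Banach space, separable unless $S$ is nonrandom, and let $\Omega\subset X$ be nonempty, closed and convex. Let $g$ satisfy (G1)–(G3), $f$ satisfy (C1)–(C4), $\varphi$ be convex and lower semicontinuous, and $\psi$ be continuous and monotone. Let $\chi$ be a generator with $\chi(0)>-\infty$. Suppose that $S$ is closed in probability and Bregman totally quasi-asymptotically nonexpansive in $\chi$-mean, and that*
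$$\mathcal F=F(S)\cap GMEP(f,\varphi,\psi)\ne\varnothing.$$
*Given an anchor $x\in X$ and $z_1\in\Omega$, define*
$$\begin{cases}
y_n=\sum_{i=1}^nc_{n,i}z_i,\qquad v_n=\operatorname{Res}y_n,\\[3pt]
C_n=\{u\in\Omega:D_g(u,v_j)<D_g(u,y_j)+\varepsilon_n\ \text{ for }1\le j\le n\},\\[3pt]
\Omega_{n+1}=\Big\{u\in C_n:\frac1n\sum_{i=1}^n\bar\chi(D_g(u,w^i_{j,k}))<\bar\chi(\Gamma_k(D_g(u,y_j)))+\varepsilon_n\ \text{ for }1\le j,k\le n\Big\},\\[3pt]
z_{n+1}\in\Omega_{n+1},\qquad D_g(z_{n+1},x)<\inf_{u\in\Omega_{n+1}}D_g(u,x)+\varepsilon_n.
\end{cases}\tag{2.1}$$
*If $\Omega_{n+1}=\varnothing$, put $z_{n+1}=z_n$. In the separable case, $z_{n+1}$ is chosen as a measurable function of $x$ and the samples used so far. Then the following hold.*

(1) *$P^g_{\mathcal F}(x)$ is nonempty and norm-compact, and $\operatorname{dist}(z_n,P^g_{\mathcal F}(x))\to0$ almost surely. In particular, if $P^g_{\mathcal F}(x)=\{p\}$, then $z_n\to p$ strongly almost surely.*

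(2) *$P^g_{\mathcal F}(x)$ is a singleton for all $x$ in a dense $G_\delta$ subset of $X$.*

(3) *$\mathcal F$ is convex, and $P^g_{\mathcal F}(x)$ is a singleton for every $x$, in each of these cases: (a) $S$ is nonrandom; (b) $\chi$ is convex; (c) $X$ is a Hilbert space, $g=\|\cdot\|^2$, and $\chi(t)=t^\theta$ with $\theta>1/2$.*

*Proof.* Put $d=\inf_{u\in\mathcal F}D_g(u,x)$. The proof has seven steps.

**Step 1.** *The set $\mathcal F$ is closed, and $P^g_{\mathcal F}(x)$ is nonempty and compact.*

Let $u_m\in\mathcal F$ and $u_m\rightharpoonup u$ with defect $s$. By Lemma 1.4(4), $u\in GMEP(f,\varphi,\psi)$. By Remark 1.7(3),
$$\mathbb E\,\bar\chi(D_g(u_m,S^ku))\le\bar\chi(\Gamma_k(D_g(u_m,u))).$$
Letting $m\to\infty$, Lemma 1.3(5) and bounded convergence give
$$\mathbb E\,\bar\chi(D_g(u,S^ku)+s)\le\bar\chi(\Gamma_k(s))\quad\text{for all }k.$$
Lemma 1.8(2), applied to the constant sequence $u$, yields $u\in\mathcal F$. The case $s=0$ shows that $\mathcal F$ is closed.

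Now let $u_m\in\mathcal F$ and $D_g(u_m,x)\to d$. By Lemma 1.3(4), a subsequence converges weakly with some defect $s$ to a point $u$, and we have just shown that $u\in\mathcal F$. Then $d=D_g(u,x)+s\ge d+s$. Thus $s=0$, $u\in P^g_{\mathcal F}(x)$, and the subsequence converges in norm. This proves both nonemptiness and compactness.

**Step 2.** *The iteration is well defined.*

Only measurability needs proof. The set $\Omega_{n+1}$ is relatively open in $\Omega$, and $D_g(\cdot,x)$ is continuous. If $X$ is separable, the infimum in (2.1) can therefore be taken over those terms of a fixed dense sequence in $\Omega$ that lie in $\Omega_{n+1}$. Since $\operatorname{Res}$ is continuous, choosing the first term that satisfies the last line of (2.1) is a measurable rule.

For any permitted rule, $y_j$ depends only on samples $\xi^i_{l,k}$ with $l<j$. So, conditionally on $y_j$, the points $w^1_{j,k},w^2_{j,k},\dots$ are independent copies of $S^ky_j$.

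**Step 3.** *Almost surely, $z_{n+1}\in\Omega_{n+1}$ and $D_g(z_{n+1},x)<d+\varepsilon_n$ for all large $n$.*

Fix a nonrandom point $p\in P^g_{\mathcal F}(x)$. By Lemma 1.4(2), $p\in C_n$ for all $n$. Conditionally on $y_j$, the variables $\bar\chi(D_g(p,w^i_{j,k}))$, $i\ge1$, are independent and identically distributed in $[0,1]$. Their mean is at most $\bar\chi(\Gamma_k(D_g(p,y_j)))$. Proposition 1.9(1) and a union bound over $j,k\le n$ give
$$\mathbb P(p\notin\Omega_{n+1})\le n^2e^{-2n\varepsilon_n^2}=\frac{n^2}{(n+1)^4}.$$
By the Borel–Cantelli lemma, almost surely $p\in\Omega_{n+1}$ for all large $n$. The claim follows.

**Step 4.** *Almost surely, every subsequence of $\{z_n\}$ that converges weakly with a defect has its limit in $\mathcal F$.*

Let $\nu^n_{j,k}$ be the empirical measure of $w^1_{j,k},\dots,w^n_{j,k}$. Let $\nu_{j,k}$ be the law of $S^ky$ at $y=y_j$. By Step 2 and Proposition 1.9(2), almost surely $\nu^n_{j,k}\to\nu_{j,k}$ weakly for all $j,k$. Fix an outcome for which this and Step 3 hold. All the points $y_j,v_j,z_n$ are now fixed.

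Suppose that $z_{n+1}\rightharpoonup u$ with defect $s$ along an infinite set $M$ of indices $n$. Then $u\in\Omega$. Fix $j$ and $k$. On an auxiliary probability space, take $W_n\to W$ with laws $\nu^n_{j,k}$ and $\nu_{j,k}$, as in Proposition 1.9(3). For nonrandom $S$, simply take $W_n=W=S^ky_j$. By Lemma 1.3(5) and bounded convergence, along $M$,
$$\frac1n\sum_{i=1}^n\bar\chi(D_g(z_{n+1},w^i_{j,k}))=\mathbb E\,\bar\chi(D_g(z_{n+1},W_n))\to\mathbb E\,\bar\chi(D_g(u,W)+s).$$
Passing to the limit in the constraints that define $\Omega_{n+1}$ and $C_n$, we obtain, for all $j,k$,
$$\int\bar\chi(D_g(u,w)+s)\,\nu_{j,k}(dw)\le\bar\chi(\Gamma_k(D_g(u,y_j)+s))\tag{2.2}$$
and
$$D_g(u,v_j)\le D_g(u,y_j).\tag{2.3}$$
In (2.3), the defect has cancelled.

By Mazur's theorem, $u$ lies in the norm closure of the convex hull of $\{z_n\}$. Every rational convex combination of the iterates is a test point. Hence there are indices $j_m$ with $y_{j_m}\to u$ in norm. Now (2.2) and Lemma 1.8(2) give $u\in F(S)$, while (2.3) and Lemma 1.4(3) give $u\in GMEP(f,\varphi,\psi)$.

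**Step 5.** *Assertion (1) holds.*

Fix an outcome as in Step 4. By Step 3 and Lemma 1.3(4), every subsequence of $\{z_n\}$ has a further subsequence converging weakly to some $u$ with some defect $s$. By Step 4, $u\in\mathcal F$. Therefore
$$d+s\le D_g(u,x)+s\le\limsup_{n\to\infty}D_g(z_n,x)\le d.$$
So $s=0$ and $u\in P^g_{\mathcal F}(x)$. By Lemma 1.3(5), the further subsequence converges to $u$ in norm. Hence $\operatorname{dist}(z_n,P^g_{\mathcal F}(x))\to0$.

**Step 6.** *Assertion (2) holds.*

We use a device that goes back to Asplund (1969). Put
$$h(x^*)=\sup_{u\in\mathcal F}\{\langle x^*,u\rangle-g(u)\},\qquad x^*\in X^*.$$
This function is finite by (G2), convex and lower semicontinuous, and hence continuous. Each $u\in P^g_{\mathcal F}(x)$ attains the supremum at $x^*=\nabla g(x)$, so
$$P^g_{\mathcal F}(x)\subset\partial h(\nabla g(x)).\tag{2.4}$$
A continuous convex function on a reflexive space is Fréchet differentiable on a dense $G_\delta$ set (Phelps, 1993, Chapter 2). On that set $\partial h$ is a singleton. Since $\nabla g$ is a homeomorphism, (2) follows.

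**Step 7.** *Assertion (3) holds.*

In cases (a) and (b), inequality (1.3) holds with the generator $t$, by Remark 1.7(1) and Jensen's inequality respectively. In those cases we may thus take $\chi(t)=t$.

Let $u_1,u_2\in\mathcal F$, $u=(u_1+u_2)/2$, and
$$\Phi(w)=\chi(D_g(u_1,w))+\chi(D_g(u_2,w)).$$
By (1.3), $\limsup_k\mathbb E\,\Phi(S^ku)\le\Phi(u)$. We claim that
$$\inf\{\Phi(w):\|w-u\|\ge\varepsilon\}>\Phi(u)\quad\text{for every }\varepsilon>0.\tag{2.5}$$

If $\chi(t)=t$, then $\Phi(w)-\Phi(u)=2D_g(u,w)$, and Lemma 1.3(2) applies.

In case (c), $\Phi(w)=\|u_1-w\|^{2\theta}+\|u_2-w\|^{2\theta}$ is strictly convex and symmetric about $u$, so $u$ is its unique minimizer. On the sphere $\|w-u\|=\varepsilon$, it is a continuous function of $\langle w-u,u_1-u_2\rangle$, which ranges over a compact set. Its infimum on the sphere is therefore attained and exceeds $\Phi(u)$. Convexity gives (2.5).

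It follows from (2.5) that $S^ku\to u$ in probability. Lemma 1.8(1) and Lemma 1.4(4) give $u\in\mathcal F$. Being closed and midpoint convex, $\mathcal F$ is convex. Finally, $D_g(\cdot,x)$ is strictly convex by (G3), so its minimizer on $\mathcal F$ is unique. □

An arbitrarily small random change of the anchor yields a single limit even when $\mathcal F$ is not convex.

**Corollary 2.2.** *Assume the hypotheses of Theorem 2.1, with $X$ separable. Let $\{e_i^*\}$ be unit vectors of $X^*$ that separate the points of $X$, and let $\delta>0$. Let $t_1,t_2,\dots$ be independent, uniform on $[-1,1]$, and independent of the samples. If*
$$\nabla g(x)=\nabla g(z_1)+\delta\sum_{i\ge1}2^{-i}t_ie_i^*,$$
*then almost surely $P^g_{\mathcal F}(x)$ is a single point and $\{z_n\}$ converges strongly to it.*

*Proof.* Fix $i$ and all $t_l$ with $l\ne i$. Then $h(\nabla g(x))$ is a convex function of $t_i$, so it is differentiable outside a countable set. At a point of differentiability, $e_i^*$ is constant on $\partial h(\nabla g(x))$. By Fubini's theorem, almost surely this holds for every $i$, and then $\partial h(\nabla g(x))$ is a singleton. Use (2.4), and apply Theorem 2.1(1) conditionally on $x$. □

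**Remark 2.3.** (1) Take $S$ nonrandom and $x=z_1$. By Remarks 1.1 and 1.7, Theorem 2.1 covers every problem in Hieu (2021, Theorem 2.1), and (2.1) has the same limit as the iteration used there. It does not require uniform asymptotic regularity of $S$, boundedness of $\mathcal F$, or any uniformity of $g$ on bounded sets.

(2) The iteration in Hieu (2021) contains a supremum over the unknown set $\mathcal F$. Iteration (2.1) uses $\chi,\zeta,\alpha_k$ and $\beta_k$, but no information about $\mathcal F$ or $\mu$. On the other hand, its subproblems are nonconvex in general, although they need only be solved approximately. We make no claim about its speed.

We next show that the two restrictions in Theorem 2.1(1), namely $\chi(0)>-\infty$ and convergence to a set, cannot be removed by changing the iteration.

A *method* is a sequence of measurable rules, the $t$-th of which produces a point $z_t$ from independent samples $\xi_1,\dots,\xi_t$ of $\mu$ and from independent auxiliary randomness. The rules may depend on all the data, including the whole map $(\xi,v)\mapsto S(\xi,v)$, but not on $\mu$. Since its first $n$ steps use $n^3$ samples, (2.1) is a method after reindexing.

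In the next theorem, $g=\|\cdot\|^2$, $x=0$, and $f,\varphi,\psi$ vanish, so that $\mathcal F=F(S)$. We call $\mu$ *admissible* if $F(S)\ne\varnothing$, $S$ is closed in probability, and (1.3) holds with $\alpha_k=\beta_k=0$. The proof adapts the use of rare events in the statistical impossibility results of Bahadur and Savage (1956) and Dembo and Peres (1994).

**Theorem 2.4.**

(1) *Let $\chi(0)=-\infty$. There is a map $S$ on the closed unit ball of $\ell^2$ with the following property. For every method, there is an admissible $\mu$ such that $P^g_{\mathcal F}(0)$ is a single point and $\{z_t\}$ does not converge to it in probability.*

(2) *Let $\chi(t)=t^\theta$ with $0<\theta\le1/2$. There is a map $S$ on $[-1,1]$ with the following property. If a method converges in probability to the nearest solution for every admissible $\mu$ for which that solution is unique, then for some admissible $\mu$ it does not converge in probability at all.*

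*Proof.* **Step 1.** *A common construction.*

Let $T_0$ be the identity. Let $T_1,T_2,\dots$ be random mappings with decreasing fixed point sets $F_j$, and suppose that $F_j$ has a unique point $p_j$ of least norm. Put $S((i,\xi'),v)=T_i(\xi',v)$.

Let $\delta=(\delta_i)_{i\ge1}$ be nonnegative with sum at most $1$. Under the law $\mu_\delta$, the index is independent of $\xi'$, equals $i\ge1$ with probability $\delta_i$, and equals $0$ otherwise. Say that $\delta$ has *length $j$* if exactly $\delta_1,\dots,\delta_j$ are positive, and *infinite length* if all its entries are positive. Then $F(S)=F_j$ in the first case and $F(S)=\bigcap_jF_j$ in the second.

Suppose that, for every $j$, a method converges in probability to $p_j$ whenever $\delta$ has length $j$. We claim that there are $\delta$ of infinite length and integers $t_1<t_2<\cdots$ such that, under $\mu_\delta$,
$$\mathbb P(\|z_{t_j}-p_j\|<1/4)>4/5\quad\text{for all }j.\tag{2.6}$$

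Put $\delta_1=1/2$ and $t_0=0$. Given $\delta_1,\dots,\delta_j$, choose $t_j>t_{j-1}$ so that the probability in (2.6) exceeds $9/10$ for the vector $(\delta_1,\dots,\delta_j,0,\dots)$. Then put $\delta_{j+1}=2^{-j}/(10t_j)$. The resulting sequence $\delta$ has sum less than $1$.

Under $\mu_\delta$, an index larger than $j$ occurs among the first $t_j$ samples with probability at most $t_j\sum_{i>j}\delta_i\le1/10$. Replacing all such indices by $0$ gives samples for the truncated vector. This coupling proves (2.6).

**Step 2.** *Proof of (1).*

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $j\ge1$, put
$$p_j=(2^{-1}-2^{-j-1})e_j,\qquad F_j=\{e_0\}\cup\{p_i:i\ge j\}.$$
Let $Y$ be a random point of $F_1$ that takes each value with positive probability. Put $T_jv=v$ for $v\in F_j$, and $T_jv=Y$ otherwise. Then $F(T_j)=F_j$, its point of least norm is $p_j$, and $\bigcap_jF_j=\{e_0\}$.

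We check that $\mu_\delta$ is admissible when $\delta$ has finite or infinite length. Suppose that $w_m\to u$ and $Sw_m\to u$ in probability. If $w_m\notin F_1$, then $Sw_m$ takes each of the values $e_0$ and $p_1$ with probability bounded below by a positive constant independent of $m$. Hence $w_m\in F_1$ for large $m$. Distinct points of $F_1$ are at least $1/4$ apart, so $w_m=u$ for large $m$, and thus $u\in F(S)$.

Next, let $u\in F(S)$. If $v\in F(S)$, then (1.3) is an equality. If $v\notin F(S)$, then $\mathbb P(S^kv=u)\ge\mathbb P(Sv=u)>0$. Since $D_g\le4$ on the ball, the left side of (1.3) is then $-\infty$. So $\mu_\delta$ is admissible.

A method that converges to the nearest solution for all $\delta$ of finite length satisfies (2.6) for some $\delta$ of infinite length. For that $\delta$, the only solution is $e_0$. Since $\|p_j-e_0\|>1$, the method does not converge to it in probability.

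**Step 3.** *Proof of (2).*

Put $p_j=(-1)^j(1-2^{-j})$. Let $F_j$ be $[-1,1]$ with the open interval between $p_j$ and $p_{j+1}$ removed. These sets decrease to $\{-1,1\}$, and $p_j$ is the unique point of $F_j$ nearest to $0$. With $\sigma$ uniform on $\{-1,1\}$, put
$$T_jv=v+\sigma\operatorname{dist}(v,F_j).$$
Then $F(T_j)=F_j$. The realizations are continuous self-maps of $[-1,1]$, so $S$ is closed in probability.

For $u\in F_j$ we have $\operatorname{dist}(v,F_j)\le|u-v|$, and hence $\mathbb E|u-T_jv|=|u-v|$. It follows that $\mathbb E|u-S^kv|=|u-v|$ for $u\in F(S)$. By Jensen's inequality, (1.3) holds for $0<\theta\le1/2$. Thus $\mu_\delta$ is admissible when $\delta$ has finite or infinite length.

Take $\delta$ as in (2.6). Since $|p_j-p_{j+1}|\ge5/4$,
$$\mathbb P(|z_{t_j}-z_{t_{j+1}}|>3/4)>3/5\quad\text{for all }j.$$
So $\{z_t\}$ is not Cauchy in probability. □

**Remark 2.5.** Consider all separable Hilbert spaces with $g=\|\cdot\|^2$, the power mean of order $\theta$, and problems satisfying the remaining hypotheses of Theorem 2.1. The two theorems give the following exact thresholds.

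| Order of the mean | Some method converges to the nearest solution whenever it is unique | Some method always converges to a nearest solution |
|---|---|---|
| $\theta>1/2$ | yes | yes |
| $0<\theta\le1/2$ | yes | no |
| $\theta\le0$ | no | no |

Here "yes" means almost sure strong convergence of (2.1), and "no" excludes even convergence in probability.

We end with examples of the mappings covered by Theorem 2.1.

**Example 2.6.** Let $\Omega=X$, $g=\|\cdot\|^2$ and $\alpha_k=\beta_k=0$. All realizations below are continuous, so each mapping is closed in probability.

(1) Let $K\subset\mathbb R$ be any nonempty closed set, and put $Sv=v+\sigma\operatorname{dist}(v,K)$, with $\sigma$ uniform on $\{-1,1\}$. As in the last proof, $F(S)=K$ and (1.3) holds with $\chi(t)=\sqrt t$. The mean operator is the identity, so it carries no information about $K$.

Take $K=\mathbb Z$, $f=\varphi=0$, $\psi(u)=\min\{u-\frac12,0\}$ and $x=z_1=\frac14$. Then $\mathcal F=\{1,2,\dots\}$ is unbounded and nonconvex, and (2.1) converges to $1$ almost surely. In contrast, with probability $1/2$ the usual half-space $\{u:D_g(u,Sz_1)\le D_g(u,z_1)\}$ equals $(-\infty,\frac18]$ and contains no solution.

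(2) Let $X=H_1\oplus\dots\oplus H_m$ be a separable Hilbert space, and let $T:X\to X$ be nonexpansive with a fixed point. As in the random sweeping of Combettes and Pesquet (2015), let $S$ replace one uniformly chosen block of $v$ by the same block of $Tv$. Then $F(S)=F(T)$, and for $u$ in this set,
$$\mathbb E\|u-Sv\|^2=\Big(1-\frac1m\Big)\|u-v\|^2+\frac1m\|u-Tv\|^2\le\|u-v\|^2.$$
So (1.3) holds with $\chi(t)=t$, although the realizations need not be quasi-nonexpansive.

(3) On $\ell^2$, let $Sv=\xi v$, where $\xi$ is real with $\mathbb E|\xi|^{1/2}\le1$ and $\mathbb E|\xi|=\infty$. Then $F(S)=\{0\}$ and (1.3) holds with $\chi(t)=t^{1/4}$, although $Sv$ has no mean for $v\ne0$.

## 3. Conclusion

The approximation theorem of Hieu (2021) extends, with a different iteration, to random mappings that satisfy the Bregman total quasi-asymptotic inequality only in a mean whose generator is finite at zero. Under the hypotheses of Theorem 2.1, the iterates almost surely approach the set of nearest common solutions in norm. They converge to a single point for generic anchors, for randomly perturbed anchors in separable spaces, and for all anchors when the generator is convex or the mapping is nonrandom. The condition on the generator is necessary for every sampling method. For power means in Hilbert spaces, the orders $0$ and $1/2$ are the exact thresholds for the two kinds of convergence in Remark 2.5.
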